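# HOW FAST CAN PAIRWISE STEPS APPROACH THE NEAREST POINT OF A POLYHEDRON?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mitchell–Dem'yanov–Malozemov method approaches the point of a polyhedron nearest to the origin by moving weight between two generating points, with exact line search. We ask what the best choice of pairs can achieve. Suppose that the origin is outside the polyhedron, or that the polyhedron is a simplex, and that the optimal face has dimension $m\ge2$. For fixed initial weights and almost all such data, every sequence of pairs needs asymptotically at least $(m-1)/\ln(m^2/\gamma)$ steps to divide the error by $e$. Here $\gamma$ is the least absolute cosine between two edges of the face. Conversely, for every nondegenerate problem whose optimal face has condition number at most $m^{1/700}$, some sequence of pairs, chosen with knowledge of the solution, needs only $O(m/\ln m)$ steps. The two bounds have the same order when $1/\gamma$ is polynomial in $m$.

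**1.** Consider distinct points $H=\{z_i\}_{i=1}^s$ of the Euclidean space $E_n$, their convex hull $L$, and a point $p$ which plays the part of the origin. Let $z^*$ be the point of $L$ nearest to $p$. Put

$$\Xi=\Big\{A=(\alpha_1,\dots,\alpha_s)\ \Big|\ \alpha_i\ge0,\ \sum\alpha_i=1\Big\},\qquad z(A)=\sum\alpha_iz_i .$$

A *step* on the pair $\{i,j\}$ minimizes $\|z(A)-p\|$ over $\Xi$ with all weights other than $\alpha_i,\alpha_j$ fixed. It moves the weight

$$t=\frac{(z(A)-p,\ z_i-z_j)}{\|z_i-z_j\|^2}\tag{1}$$

from $i$ to $j$, provided that $-\alpha_j\le t\le\alpha_i$. Such a step is called *free*. Otherwise the step is *truncated*, and one index receives the whole weight of the pair. A *run* is a sequence $A_0,A_1,\dots$ produced by steps on arbitrary pairs. We write $v_k=z(A_k)$.

The method of [1], called MDM below, pairs an index $i'$ maximizing $(z_i,v_k-p)$ among those of positive weight with an index $i''$ minimizing it among all indices. By [1, Theorem 3], it gives $v_k\to z^*$ from every $A_0$. To measure how much another choice of pairs could improve this theorem, define

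$$\rho_*=\inf_{\text{runs from }A_0}\ \liminf_{k\to\infty}\|v_k-z^*\|^{1/k},\qquad \nu=\frac1{\ln(1/\rho_*)},$$

with $\nu=0$ if $\rho_*=0$. Thus $\nu$ is the least asymptotic number of steps that divide the error by $e$.

We bound $\nu$ from below for almost all data with $p\notin L$ or $s\le n+1$, when the optimal face has dimension at least two (§§2–4). MDM, with ties resolved by the least index, nearly attains this bound on certain open sets of data (§5). We then bound $\nu$ from above for nondegenerate, moderately conditioned problems (§§6–8), and apply both bounds to Gaussian data (§9).

**2.** Call $p$ *regular with support* $I\subset[1:s]$, and write $p\in U_I$, if the following conditions hold.

(i) The points $z_i$, $i\in I$, are affinely independent, and $z^*=\sum_{i\in I}\alpha_i^*z_i$ is a convex combination with all $\alpha_i^*>0$.

(ii) The numbers $\tau_i=(z_i-z^*,z^*-p)$, $i\notin I$, are positive and distinct.

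In this case $\tau_i=0$ for $i\in I$, and $z^*$ has a unique representation $z(A^*)$ with $A^*\in\Xi$. On $U_I$, the point $z^*$ is the orthogonal projection of $p$ onto the affine hull of $\{z_i\}_{i\in I}$.

The vectors $z_i-z_j$, for pairs $\{i,j\}\subset I$, are the *edges* of the optimal face. They span a subspace $M$ of dimension $m=|I|-1$. For $m\ge2$, let $\gamma$ be the least absolute cosine of the angle between two different edges.

Call $H$ *generic* if the coordinates of the vectors $z_i-z_1$, $i\ge2$, are algebraically independent over the rationals. Almost every $H$ is generic. In a generic $H$, any $n+1$ or fewer points are affinely independent, and $\gamma>0$.

LEMMA 1. *Let $H$ be generic. Then almost every $p\notin L$ is regular. If $s\le n+1$, almost every $p\in E_n$ is regular.*

*Proof.* Let $p\notin L$, and let $I$ index the points of $H$ in the smallest face containing $z^*$. This face lies in a hyperplane, so $|I|\le n$ and (i) holds. Optimality gives $\tau_i\ge0$ for all $i$.

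Fix $i_0\in I$. Then $z^*-p$ is the projection of $z_{i_0}-p$ onto $M^\perp$. If $i\notin I$ and $j\ne i$, genericity and $m<n$ give $z_i-z_j\notin M$. Hence $\tau_i-\tau_j=(z_i-z_j,z^*-p)$ is a nonconstant affine function of $p$. Condition (ii) can therefore fail only on finitely many hyperplanes.

If $s\le n$, then $L$ has measure zero. If $s=n+1$, every interior point of $L$ is regular with support $[1:s]$. ∎

LEMMA 2. *Let $p\in U_I$. If $z(A)$ is close enough to $z^*$, every step from $A$ on a pair in $I$ is free. If $v_k\to z^*$ in a run, then for large $k$ the vector $A_k$ is supported on $I$, and every step which changes it is a free step on a pair in $I$.*

*Proof.* By compactness, $z(A)\to z^*$ implies $A\to A^*$. The number (1) then tends to $(\tau_i-\tau_j)/\|z_i-z_j\|^2$. For $i,j\in I$ this limit is zero, while $\alpha_i^*,\alpha_j^*>0$. This gives the first assertion.

Any other pair can be ordered so that $\tau_i>\tau_j$. Then $\alpha_i^*=0$, and a late step on this pair moves all the weight of $i$ to $j$. If it changes $A$, it decreases $\sum_{\alpha_l>0}\tau_l$. This sum takes finitely many values and is unaffected by steps in $I$. The weights outside $I$ are thus eventually constant, and their limit is zero. ∎

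**3.** The early steps of a run may be truncated and may involve any points of $H$. We first show that, however many there are, they remove at most one dimension from the dependence of the error on $p$.

A *word* $w$ is a finite list of instructions of two kinds: move the weight (1) from $i$ to $j$, or move the weight $\alpha_i$ from $i$ to $j$. Apply these instructions to a fixed $A_0$, ignoring the signs of the weights. The result $A_w(p)$ is an affine function of $p\in E_n$. Every initial segment of a run is described by a word.

LEMMA 3. *If $H$ is generic, the affine map $p\mapsto z(A_w(p))-p$ has rank at least $n-1$ for every word $w$.*

*Proof.* The linear part of $A_w$ takes values among the vectors with zero sum. Hence the linear part $V_w$ of $z(A_w)$ takes values in the span of the differences $z_i-z_j$. By induction on the length of $w$, the entries of both linear parts are rational functions, with rational coefficients, of the coordinates of the $z_i-z_1$. Their denominators are products of the numbers $\|z_i-z_j\|^2$.

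Evaluate these functions at the collinear points $z_i=(i,0,\dots,0)$. There $V_w$ has rank at most one, so $V_w-\mathrm{Id}$ has a nonzero minor of order $n-1$. That minor is a nonzero rational function and cannot vanish at a generic $H$. ∎

Now fix $I$ with $m\ge2$ and $\gamma>0$, and put $\Lambda=m^2/\gamma$. For an edge $e$, let $M_e=M\cap e^\perp$, and let $O_e$ be the orthogonal projection of $M$ onto $M_e$. A *chain* is a sequence of edges $e_0,e_1,\dots,e_k$ in which neighbors belong to different pairs.

For $0<\rho<1$, let $F(e_0,\rho)$ be the set of $x\in M_{e_0}$ such that, for infinitely many $k$, some chain starting at $e_0$ satisfies

$$\|O_{e_k}\cdots O_{e_1}x\|\le\rho^k.\tag{2}$$

We write $\dim$ for Hausdorff dimension.

LEMMA 4. $\dim F(e_0,\rho)\le\ln\Lambda/\ln(1/\rho)$.

*Proof.* For different edges $e,f$, the map $O_f:M_e\to M_f$ has singular values $1,\dots,1,|\cos(e,f)|$. Hence the product in (2), as a map from $M_{e_0}$ to $M_{e_k}$, has singular values $\sigma_1,\dots,\sigma_{m-1}\le1$ with $\prod\sigma_j\ge\gamma^k$.

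The solutions of (2) form an ellipsoid with semiaxes $\rho^k/\sigma_j$. It can be covered by $\prod\lceil1/\sigma_j\rceil\le2^{m-1}\gamma^{-k}$ cubes of side $2\rho^k$. There are at most $m^{2k}$ chains, so $2^{m-1}\Lambda^k$ cubes suffice for all of them.

For each $k_0$, the cubes with $k\ge k_0$ cover $F(e_0,\rho)$. If $\Lambda\rho^d<1$, the sum of the $d$th powers of their diameters tends to zero as $k_0\to\infty$. ∎

**4.** These lemmas give the lower bound, together with an estimate of the exceptional set.

THEOREM 1. *Fix a generic $H$, a vector $A_0\in\Xi$, a support $I$ with $m\ge2$, and $0<\rho<1$. Then*

$$\dim\{p\in U_I\mid\rho_*<\rho\}\le n-(m-1)+\frac{\ln(m^2/\gamma)}{\ln(1/\rho)}.\tag{3}$$

*Proof.* Take $p$ in this set, and a run with $\|v_k-z^*\|\le\rho^k$ infinitely often. Since $\|v_k-p\|$ does not increase, $v_k\to z^*$. Let the conclusion of Lemma 2 hold from $k_0$ on.

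Delete all subsequent steps that change nothing. If only finitely many steps remain, they end at $z^*$, and we continue by alternating two pairs in $I$. The modified run still has $\|v_k-z^*\|\le\rho^k$ infinitely often. After $k_0$, its steps are free steps in $I$, and consecutive pairs differ. Since $z^*-p\perp M$, such a step along an edge $e$ replaces $v_k-z^*$ by $O_e(v_k-z^*)$.

Let $w$ describe the first $k_0+1$ steps, the last being along $e_0$. Define $x_w(p)$ as $z(A_w(p))$ minus the projection of $p$ onto the affine hull of $\{z_i\}_{i\in I}$. We have shown that $x_w(p)\in F(e_0,\rho)$.

The linear part of the affine map $x_w$ agrees with $V_w-\mathrm{Id}$ on $M$. By Lemma 3, its kernel in $M$ has dimension at most one. Thus $x_w$ has rank $r\ge m-1$. The preimage of $F(e_0,\rho)$ is affinely equivalent to the product of a subset of $F(e_0,\rho)$ with $E_{n-r}$. Its dimension is therefore at most $n-r+\dim F(e_0,\rho)$. There are countably many choices of $w$ and $e_0$, so (3) follows from Lemma 4. ∎

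COROLLARY 1. *Fix a generic $H$ and $A_0\in\Xi$. For almost every $p\notin L$, and for almost every $p\in E_n$ if $s\le n+1$, either $m\le1$ or*

$$\rho_*\ge\Big(\frac{\gamma}{m^2}\Big)^{1/(m-1)},\qquad\text{that is,}\qquad\nu\ge\frac{m-1}{\ln(m^2/\gamma)}.\tag{4}$$

*In the latter case no run reaches $z^*$ in finitely many steps.*

*Proof.* The right side of (3) is less than $n$ when $\rho<\Lambda^{-1/(m-1)}$. Let $\rho$ increase to this value along a sequence, and use Lemma 1. ∎

*Remark.* The conditions $x_w(p)\in F(e_0,\rho)$ are Borel conditions on $(H,p)$, invariant under common translations. By Fubini's theorem, Corollary 1 also holds with $p=0$ fixed, for almost every $H$ such that $0\notin L$ or $s\le n+1$.

**5.** The exponent $1/(m-1)$ in (4) cannot be improved, even for MDM itself. In this section $n=m$ and the points are numbered $z_0,\dots,z_m$.

THEOREM 2. *Let $m\ge2$ and $0<\theta\le1/(100m^3)$. There is a nonempty open set of data $(H,p)$, with $p$ interior to the simplex $L$ and $\theta/3<\gamma<3\theta$, on which MDM, started at $z_0$ with ties resolved by the least index, satisfies*

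$$\limsup_{k\to\infty}\|v_k-z^*\|^{1/k}\le(24m^3\gamma)^{1/(m-1)}.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the vectors $z_i-z_0$, $i\ge1$, and write $p=z_0+\sum\beta_i(z_i-z_0)$. Impose the open conditions

$$\Gamma_{ii}>\tfrac12,\qquad-\theta m^2<\Gamma_{ij}<0\ \ (i\ne j),\qquad\theta/3<\gamma<3\theta,$$

$$\beta_i>0,\qquad\sum\beta_i<1,\qquad(\Gamma\beta)_i>0 .$$

They hold for $\Gamma_{ii}=1$, $\Gamma_{ij}=-\theta ij$ and $\beta_i=1/(2m)$. To check the condition on $\gamma$, note that squared edge lengths then lie in $[1,2.01]$. Edges sharing a vertex other than $z_0$ have inner product of modulus at least $1/2$. The remaining inner products have moduli $\theta ij$, $\theta i|k-l|$ or $\theta|i-j||k-l|$, each at least $\theta$. Finally, $|\Gamma_{12}|=2\theta$.

Throughout the open set, $\Gamma$ is strictly diagonally dominant with negative off-diagonal entries. Hence $\Gamma^{-1}$ has nonnegative entries. Put $r=\Gamma(\beta-\alpha)$, where $\alpha=(\alpha_1,\dots,\alpha_m)$, so that $r_i=(z_i-z_0,p-v_k)$. Initially $r\ge0$. Whenever $r\ge0$, we have $\alpha\le\beta$ and therefore $\alpha_0>0$.

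If $r\ge0$ and $r\ne0$, MDM takes $i'=0$ and an index $i''=i$ with the largest $r_i$. The transfer (1) increases $\alpha_i$ and makes $r_i$ zero. It adds to each other component of $r$ a number between $0$ and $\omega r_i$, where $\omega=2\theta m^2$. Thus $r$ stays nonnegative and the step is free.

Let $\mu_k=\max r_i$ at time $k\ge1$, and consider the next $m-1$ steps. Over any part of this period the maximum grows at most by the factor $(1+\omega)^m\le2$. Mark a component that is zero at time $k$, and mark every component when it is made zero. During the period, marked components are at most $2m\omega\mu_k$.

Either all $m$ components are marked at the end, or some step selects a component already marked. In the second case the maximum at that moment is at most $2m\omega\mu_k$. In both cases

$$\mu_{k+m-1}\le4m\omega\mu_k\le24m^3\gamma\,\mu_k .$$

Since $\|v_k-z^*\|$ is at most a constant times $\mu_k$, the assertion follows. ∎

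For fixed $m$ and $\theta\to0$, the ratio of the number of steps given by Theorem 2 to the lower bound (4) tends to one.

**6.** Theorem 2 concerns special simplices. We next show that the order $m/\ln m$ is attainable on every moderately conditioned face. For $p\in U_I$, define the *condition number* $\kappa$ as the ratio of the largest to the smallest value of $\|\sum_{i\in I}a_iz_i\|^2$ over unit vectors $a$ with $\sum a_i=0$.

By Lemma 2, finitely many MDM steps give weights supported on $I$ and arbitrarily close to $A^*$. Free steps in $I$ do not increase $\|v_k-z^*\|$, so from then on all steps in $I$ are free. In §§6–8 we use only these steps. We may thus assume $I=[1:s]$, $s=m+1$, and work with the error $a=A-A^*$, which lies in the space $S$ of vectors with zero sum.

Write $\mathbf 1_J$ for the indicator vector of $J$, $\mathbf 1=\mathbf 1_I$, and $a(J)=\sum_{i\in J}a_i$. After rescaling $E_n$, there is a symmetric matrix $Q$ with eigenvalues in $[1,\kappa]$ such that $Q\mathbf 1=\mathbf 1$ and

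$$|a|_Q^2:=(Qa,a)=\Big\|\sum a_iz_i\Big\|^2\qquad(a\in S).$$

Thus $\|a\|\le|a|_Q$ and $\|Qa\|\le\sqrt\kappa\,|a|_Q\le\kappa\|a\|$. Put $g=Qa$. A step moves the amount

$$\frac{g_i-g_j}{Q_{ii}+Q_{jj}-2Q_{ij}}\tag{5}$$

from $a_i$ to $a_j$, and the denominator lies in $[2,2\kappa]$. The step is a linear map of $a$, namely a $Q$-orthogonal projection. In particular, we may rescale $a$ freely.

Given disjoint classes of indices, let $X$ consist of the vectors that vanish outside the classes and have zero sum on each class. Let $\Pi$ be the $Q$-orthogonal projection in $S$ with kernel $X$. The next estimate is the usual one for greedy descent.

LEMMA 5. *If the classes contain $r$ indices in all, some step within a class leaves $\Pi a$ unchanged and multiplies $|a-\Pi a|_Q^2$ by at most $1-2/(\kappa r)$.*

*Proof.* Steps within classes change $a$ by elements of $X$. Let $x=a-\Pi a$, and let $\Delta$ be the largest difference $g_i-g_j$ within a class. Then

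$$|x|_Q^2=(g,x)\le\tfrac12\Delta\|x\|_1\le\tfrac12\Delta\sqrt r\,|x|_Q .$$

The step on a pair attaining $\Delta$ decreases $|a|_Q^2$, and hence $|x|_Q^2$, by at least $\Delta^2/(2\kappa)$. ∎

With the single class $I$, these are the late steps of MDM. So MDM needs asymptotically at most $\kappa(m+1)$ steps to divide the error by $e$. We shall remove the factor $\kappa$ and gain a factor $\ln m$.

LEMMA 6. *Let $h$ be a power of two. Any $h$ numbers taking at most two values can be made equal by at most $h-1$ operations, each replacing two numbers by two copies of their mean.*

*Proof.* For $h>1$, set aside $h/2$ equal numbers. By induction, the others can be made equal in $h/2-1$ operations. Then pair the two halves. ∎

**7.** In this section and the next, $s$ exceeds a sufficiently large absolute constant, and

$$K=s^{1/700},\qquad\kappa\le K .$$

All constants in $O(\cdot)$ are absolute. The exponents have not been optimized. Let $\eta=K^{-125}$, and let $h$ be the power of two in $[K^{41},2K^{41})$.

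The following lemma makes $h$ errors very small at a cost of fewer than two steps each.

LEMMA 7. *Let $G,D$ be disjoint sets of $h$ indices each. Assume that:*

(a) *$|Q_{ij}|\le\eta$ for distinct $i,j\in G\cup D$;*

(b) *on each of $G$ and $D$, the numbers $g_i$ vary by at most $\eta$, and so do the numbers $Q_{ii}$;*

(c) *on $G$, the numbers $a_i$ vary by at most $\eta$, $-1/(8K)\le a_i\le0$, and $|g_i|\le1/4$;*

(d) *on $D$, $1/2\le g_i\le2K^2$.*

*Put $\mu=\sum_{i\in G}|a_i|$. Then fewer than $2h$ steps, involving only $G$ and at most $8K\mu$ indices of $D$, give $|a_i|\le K^{-38}$ on $G$. The total change $\delta$ of $a$ satisfies*

$$\|\delta\|_\infty\le3K^2,\qquad\|\delta\|_1\le2\mu+O(hK^{-40}).$$

*The same conclusion holds if $-a$ satisfies the assumptions.*

*Proof.* Take $i_0\in G$ with the least $|a_i|$, and any $j_0\in D$. First consider a model in which $Q$ is diagonal, with entries $Q_{i_0i_0}$ on $G$ and $Q_{j_0j_0}$ on $D$. In the model, $g$ starts at $g_{i_0}$ on $G$ and at $g_{j_0}$ on $D$, and changes by this diagonal matrix times the change of $a$. Put

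$$t=\frac{g_{j_0}-g_{i_0}}{Q_{i_0i_0}+Q_{j_0j_0}}\in\Big[\frac1{8K},2K^2\Big],\qquad l=\Big\lfloor\frac{h|a_{i_0}|}{t}\Big\rfloor\le\min\{h,8K\mu\}.$$

Make steps on $l$ disjoint pairs joining $D$ to $G$. The increments of $a$ on $G$ now take only the values $t$ and $0$. A model step within $G$ averages two increments. By Lemma 6, at most $h-1$ further steps make them all equal to $lt/h$. This gives $|a_i|\le\eta+t/h=O(K^{-39})$ on $G$. The total model change has $\ell_1$ norm $2lt\le2\mu$. At all times, the model increments and transfers have modulus at most $t$.

Now use the same pairs with the true matrix. Let $\bar\delta$ be the model change before some step, and compare the model step with the true step from $a+\bar\delta$. The numerators in (5) differ by at most $2\eta+4h\eta t$. The denominators differ by at most $4\eta$, and both are at least $2$. The results therefore differ by $O(h\eta K^{5/2})$ in the norm $|\cdot|_Q$.

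True steps are nonexpansive in this norm, so these discrepancies at most add. Their sum is $O(h^2\eta K^{5/2})=O(K^{-40})$, which gives the stated bounds. The last assertion follows by linearity. ∎

**8.** To apply Lemma 7 repeatedly, we need a supply of indices with large positive and large negative $g_i$, and we must renew it as the error decreases. Put

$$b=\lfloor K^{672}\rfloor,\qquad u=\lfloor K^{678}\rfloor,\qquad r_0=\lceil K^{698}\rceil .$$

Say that $a\in S$ is *prepared at level $\ell>0$ with set $R$*, where $|R|\ge r_0$, if

(P1) $\|a\|^2\le K^3b\ell^2$;

(P2) there are sets $P,N$ of $b$ indices each, with $\ell\le g_i\le K^2\ell$ on $P$ and $\ell\le-g_i\le K^2\ell$ on $N$;

(P3) $|a_i|\le K^{-33}\ell$ for $i\notin R$.

LEMMA 8. *From any nonzero $a\in S$, finitely many steps lead to a vector prepared at some level with set $[1:s]$.*

*Proof.* By Lemma 5 and continuity, we can come arbitrarily close to $\Pi_2\Pi_1a$, where $\Pi_1,\Pi_2$ are the projections for any two partitions of $[1:s]$. It suffices to make this vector satisfy (P1) and (P2) with strict inequalities.

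Let $Y=Q^{-1}-\mathbf 1\mathbf 1^T/s$. Then $Y\mathbf 1=0$, the eigenvalues of $Y$ on $S$ lie in $[1/K,1]$, and $QYf=f-\bar f\mathbf 1$, where $\bar f$ is the mean of $f$. For any partition, $\Pi a$ has the form $Yf$ with $f$ constant on each class, and it has the same class sums as $a$.

For the first partition, take the set $J$ of the $\lfloor s/2\rfloor$ largest coordinates of $a$, and its complement $J^c$. Since $a(J)>0$, we may rescale so that $a^1:=\Pi_1a=Y\mathbf 1_J$. Then

$$\mu:=a^1(J)\in[s/(5K),\,s/4],\qquad\|a^1\|^2\le s/4 .$$

Form $P\subset J$ and $N\subset J^c$ by including indices independently with probability $\omega=4b/s$. The sums $a^1(P)$ and $a^1(N)$ have means $\pm\omega\mu$ and variances at most $b$, while $\omega\mu\ge4b/(5K)$.

Write $Y_{PN}=(Y\mathbf 1_P,\mathbf 1_N)$, and define $Y_{PP},Y_{NN}$ likewise. The vectors $\mathbf 1_P-\omega\mathbf 1_J$ and $\mathbf 1_N-\omega\mathbf 1_{J^c}$ are independent and centered, with covariance at most $\omega\,\mathrm{Id}$. Expanding, we get

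$$\mathbb E\,Y_{PN}^2\le\omega^4s^2+\omega^3s+\omega^2s=O(b^2K^{-56}).$$

By Chebyshev's inequality, some choice of $P,N$ satisfies

$$b\le|P|,|N|\le3b,\qquad|Y_{PN}|\le bK^{-2},$$

$$a^1(P)=(1+o(1))\omega\mu,\qquad a^1(N)=-(1+o(1))\omega\mu .$$

For this choice $Y_{PP},Y_{NN}\in[b/(2K),3b]$.

Take $P$, $N$ and the remaining indices as the second partition. Then $\Pi_2a^1=Yf$ with $f=f_P\mathbf 1_P+f_N\mathbf 1_N$, where

$$Y_{PP}f_P+Y_{PN}f_N=a^1(P),\qquad Y_{PN}f_P+Y_{NN}f_N=a^1(N).$$

Hence $f_P=(1+o(1))\omega\mu/Y_{PP}$ and $f_N=-(1+o(1))\omega\mu/Y_{NN}$. With $\ell=\frac12\min\{f_P,-f_N\}$, both $f_P$ and $-f_N$ lie in $[2\ell,14K\ell]$. It follows that $\bar f=O(K\ell b/s)=o(\ell)$ and $\|Yf\|^2=O(K^2b\ell^2)$. So (P1) holds strictly, and (P2) holds strictly on any $b$ indices of each of $P$ and $N$. ∎

LEMMA 9. *If $a$ is prepared at level $\ell$ with set $R$, finitely many steps lead to a vector prepared at level $K^{-5}\ell$ with a set $R'$ of size $\max\{|R|-1,r_0\}$. If $|R|=r_0$, then $3s$ steps suffice.*

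*Proof.* Take $\ell=1$ and put $\ell'=K^{-5}$. Form a set $T$ from the indices outside $R$ and the $u$ indices of $R$ with the least $|a_i|$. Then delete from $T$ all indices with $|g_i|>1/8$. Since $\|g\|^2\le K^5b$, only $O(K^5b)$ indices are deleted. The resulting $T$ is disjoint from $P\cup N$.

On $T\cap R$ we have $a_i^2\le K^3b/(r_0-u)=O(K^{-23})$. Together with (P3), this gives

$$\max_{i\in T}|a_i|\le\frac1{8K},\qquad\sum_{i\in T}|a_i|\le sK^{-33}+O(uK^{-23/2})=O(bK^{-5}).\tag{6}$$

We proceed in three stages. Whenever indices are selected in the first two, the accumulated change $\delta$ of $a$ will satisfy

$$\|\delta\|_1=O(bK^{-5}),\qquad\|\delta\|_\infty=O(K^2).\tag{7}$$

Call an index *disturbed* if its current $g_i$ differs from the initial value by more than $1/8$. From (7), $\|Q\delta\|^2\le K^2\|\delta\|_1\|\delta\|_\infty=O(b/K)$, so only $O(b/K)$ indices are disturbed. Undisturbed indices satisfy $|g_i|\le1/4$ in $T$, $g_i\in[1/2,2K^2]$ in $P$, and $-g_i\in[1/2,2K^2]$ in $N$.

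*First stage.* We apply Lemma 7 to successive disjoint sets $G\subset T$, whose indices are then called *corrected*. Each $D$ consists of indices of $P$, or of $N$, not yet used in a step. By (6) and Lemma 7, the bounds (7) hold after every application, and only $O(bK^{-4})$ indices of $P\cup N$ have been used.

We claim that another application is possible as long as $b$ indices of $T$ are uncorrected. At least $b/2$ of them are undisturbed. Sort these by the sign of $a_i$ and by the intervals of length $\eta$ containing $a_i$, $g_i$ and $Q_{ii}$. There are $O(K\eta^{-3})=O(K^{376})$ groups, so one has at least $K^{295}$ members.

Use $P$ if $a_i\le0$ in this group, and $N$ otherwise. That set has at least $b/2$ unused, undisturbed indices. Sorting them by $g_i$ and $Q_{ii}$ into $O(K^3\eta^{-2})$ groups again gives a group with at least $K^{295}$ members.

A row of $Q$ has norm at most $K$, and hence at most $K^{252}$ entries of modulus greater than $\eta$. Choose $h$ indices from each of the two groups, one at a time, avoiding such entries in the rows already chosen. At most $2hK^{252}\le4K^{293}$ indices are ever excluded. The resulting $G,D$ satisfy (a)–(d), which proves the claim.

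The stage ends after at most $2s$ steps. The number of uncorrected indices in $[1:s]$ is then at most $|R|-u+O(K^5b)$, which is less than $|R|-4b$.

*Second stage.* Choose disjoint sets $P',N'$ of $2b$ corrected indices each. Choose $R'$ of the required size containing $P'$, $N'$ and all uncorrected indices. In particular, $P\cup N\subset R'$. Put

$$W=R'\setminus(P'\cup N'),\qquad f=2\ell'(\mathbf 1_{P'}-\mathbf 1_{N'}).$$

Let $c$ minimize $\frac12|c|_Q^2-(f,c)$ among vectors of $S$ supported on $R'$. Then $Qc=f+\lambda\mathbf 1$ on $R'$ for some number $\lambda$. Since $\|c\|^2\le|c|_Q^2=(f,c)$ and $\lambda^2|W|\le\|Qc\|^2$, we have

$$\|c\|\le4\ell'\sqrt b,\qquad\lambda=O(K^{-12}\ell').\tag{8}$$

In particular, $c(P')-a(P')=O(bK^{-5})$. While this difference exceeds $2K^2$ in modulus, take an undisturbed index of $P'$ not yet used in this stage. Pair it with an unused, undisturbed index of $P$ if the difference is positive, and of $N$ if it is negative.

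By (5), each such step reduces the modulus of the difference by an amount in $[1/(8K),2K^2]$. Thus the total transfer is $O(bK^{-5})$ and there are $O(bK^{-4})$ steps. Consequently (7) persists, and suitable indices remain available. Do the same for $N'$.

*Third stage.* Apply Lemma 5 with the classes $P',N',W$. At the start of this stage, $a-c$ has sums $O(K^2)$ on $P'$ and on $N'$, and its entries outside $R'$ have modulus at most $K^{-38}$. Since its total sum is zero, its sum on $W$ is $O(K^2+sK^{-38})=O(bK^{-10})$.

Let $d$ be obtained from $a-c$ by replacing the entries in each class by their mean. Then $a-c-d\in X$ and $\|d\|^2=O(bK^{-20})$. Also $\Pi c=c$, because $Qc$ is constant on each class. Hence

$$|\Pi a-c|_Q^2=|\Pi d|_Q^2=O(bK^{-19}).$$

By (P1) and (7), $|a|_Q^2=O(K^4b)$. So $O(K|R'|\ln K)$ steps give a vector $a'$ with $|a'-\Pi a|_Q^2\le bK^{-19}$. It follows that

$$\|a'-c\|^2\le\|Qa'-Qc\|^2=O(bK^{-18})=o(b\ell'^2).$$

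By (8), $a'$ satisfies (P1) at level $\ell'$. Moreover, $(Qa')_i\in[\ell',3\ell']$ for all but $o(b)$ indices of $P'$, and $-(Qa')_i\in[\ell',3\ell']$ for all but $o(b)$ indices of $N'$. This gives (P2). Indices outside $R'$ have not been touched since they were corrected, and $K^{-38}=K^{-33}\ell'$. This gives (P3).

If $|R|=r_0$, the number of steps is at most $2s+O(bK^{-4})+O(K^{699}\ln K)\le3s$. ∎

We return to the original data.

THEOREM 3. *There is an absolute constant $C$ with the following property. If $p$ is regular, $m\ge2$ and $\kappa\le m^{1/700}$, then from every $A_0$ there is a run with*

$$\limsup_{k\to\infty}\|v_k-z^*\|^{1/k}\le m^{-1/(Cm)}.$$

*In particular, $\nu\le Cm/\ln m$.*

*Proof.* For $m$ below an absolute constant, use MDM and the bound $\kappa(m+1)$ of §6. Otherwise make the reduction of §6. If $a=0$, we are done. If not, apply Lemma 8, and then Lemma 9 indefinitely.

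After finitely many applications $|R|=r_0$. Each later application takes at most $3(m+1)$ steps and multiplies the level by $(m+1)^{-1/140}$. At a prepared vector, $\|v_k-z^*\|=|a|_Q\le K^2\sqrt b\,\ell$, and this norm never increases. ∎

COROLLARY 2. *Fix $B>0$, a generic $H$ and $A_0$. For almost every regular $p$ with $m\ge2$, $\kappa\le m^{1/700}$ and $\gamma\ge m^{-B}$,*

$$\frac{m-1}{(B+2)\ln m}\le\nu\le\frac{Cm}{\ln m}.$$

This combines Theorems 1 and 3.

*Remark.* Some polynomial restriction on $\kappa$ is necessary. For large $s$, take $z_i=(i,\mathbf 1_{\{i\}}/s)\in E_{s+1}$ and $I=[1:s]$. Every edge makes an angle at most $\sqrt2/s$ with the first axis. A small generic perturbation therefore has $\gamma\ge1-5/s^2$, and it has $\kappa\le2s^5$. For almost every $p\in U_I$ no run reaches $z^*$, by Corollary 1. By Lemma 2 and the singular values computed in Lemma 4, every late step of a convergent run retains at least the fraction $\gamma$ of the error. Hence $\nu\ge s^2/6$.

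**9.** The hypotheses of Corollary 2 hold for a standard model of random data.

THEOREM 4. *Let $p=0$, let $A_0$ be fixed, and let $z_1,\dots,z_s$ be independent standard Gaussian vectors in $E_n$, where $n\ge4s$. There are absolute constants $c_1,c_2>0$ such that, with probability tending to one as $s\to\infty$,*

$$c_1\frac{s}{\ln n}\le\nu\le c_2\frac{s}{\ln s}.$$

*Proof.* By [2, Theorem II.13], the singular values of the matrix with columns $z_i$ lie in $[\sqrt n-\sqrt s-t,\sqrt n+\sqrt s+t]$ with probability at least $1-2e^{-t^2/2}$. Taking $t=\sqrt n/4$, we may assume that they lie in $[\sqrt n/4,7\sqrt n/4]$. Then $\kappa\le49$, and all edges are shorter than $3\sqrt n$. Comparing $z^*$ with the centroid gives

$$\frac{n}{16(m+1)}\le\|z^*\|^2\le\frac{49n}{16s},$$

so $m+1\ge s/49$.

Of two different pairs, the second contains an index $l$ that is not in the first. Conditionally on all points except $z_l$, the inner product of the second edge with the unit vector along the first is normal with variance one. Its modulus is below $s^{-5}$ with probability at most $s^{-5}$. Hence $\gamma\ge s^{-5}/(3\sqrt n)$ with probability at least $1-1/s$. Now apply Corollary 1, the remark after it, and Theorem 3. ∎

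Thus the exact order is $s/\ln s$ when $n\ge4s$ is polynomial in $s$. On these data MDM needs asymptotically at most $49s$ steps to divide the error by $e$, so no rule for choosing pairs can outperform it by more than a factor $O(\ln s)$.

The run of Theorem 3 uses $A^*$ and has a long initial phase. It shows that the lower bound is sharp, but it is not a practical algorithm. We have not determined where the typical rate of MDM lies between (4) and $\kappa(m+1)$, nor treated the case $p\in L$, $s>n+1$.

For linear convergence of MDM and of the pairwise Frank–Wolfe method, see [3], [4]. For estimates of the kind in Lemma 5, see [5]. Garber [6] gives rates for the away-step method in terms of the dimension of the optimal face. The dimension-dependent lower bounds in [6], [7] concern special polyhedra and the first $O(n)$ steps, whereas (4) concerns almost all data in its range and arbitrarily late steps. Canon and Cullum [8] proved an asymptotic lower bound for the original Frank–Wolfe method.

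The closest earlier argument is that of Dettmann, Jungers and Mason [9, Theorem 2], who bound the best decay rate of a switched system of nonsingular matrices by summing inverse determinants over all products. Lemma 4 adapts their idea to projections, and Lemma 3 makes it applicable after truncated steps from a fixed start. Switched systems with singular matrices are studied in [10]. Lemma 6 is a form of the binary dilution used in mixing droplets; see [11], [12].
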